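\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}[lemma]{Proposition}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Pq}{\mathbf P}
\newcommand{\Eq}{\mathbf E}
\newcommand{\Rad}{\mathrm{Rad}}
\newcommand{\Arc}{\mathrm{Arc}}
\newcommand{\Cr}{\mathrm{Cr}}

\begin{document}

\title{Condensed random real plane curves: independence of the quadrants and Cardy's formula on the projective plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study random real plane curves of degree $n$ whose coefficients have independent symmetric signs and moduli satisfying a strong log-concavity condition, as in the condensed phase of Schehr and Majumdar. Examples are Gaussian coefficients of variance $e^{-|k|^\alpha}$ with $2<\alpha<4+2\sqrt2$, and coefficients $\pm e^{-\mu|k|^2/2}$ with $\mu$ a large constant. Such a curve has of order $n^2$ components and follows a Viro patchwork with random signs, so its sign pattern in one quadrant determines the pattern in the other three. We prove two results, after an explicit deterministic change of variable. First, crossing events in the four open quadrants converge jointly to those of four \emph{independent} copies of the scaling limit of critical percolation. Second, the crossing probability of every topological rectangle in the projective plane, including those which meet the coordinate axes, converges to Cardy's formula for the round conformal structure.
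\end{abstract}

\section{Introduction}

In the classical ensembles of random polynomials, such as that of Kac \cite{kac}, only a vanishing fraction of the roots are real. Guided by an example of Littlewood and Offord \cite{LO}, Schehr and Majumdar \cite{SM} found that rapid decay of the coefficients changes this. For independent Gaussian coefficients with $\langle a_k^2\rangle=e^{-k^\alpha}$, the mean number of real roots is of order $n^{\alpha/2}$ when $1<\alpha<2$ and of order $n$ when $\alpha\ge2$. They called this condensation; see \cite{MO} for later work on intermediate counts. Their explanation is that for $\alpha>2$ the monomials dominate one after the other. Two consecutive coefficients then produce one root, which is positive if their signs differ and negative otherwise. The two half-lines are thus rigidly tied to each other.

With one more variable the zero set is a curve. The basic question about its large-scale shape goes back to Bogomolny and Schmit \cite{BS}: do the regions of constant sign behave like critical percolation? Box-crossing estimates were proved for the Bargmann--Fock field \cite{BG} and for Kostlan polynomials \cite{BMW}. Cardy's formula was proved by Smirnov \cite{smirnov} for site percolation on the triangular lattice, and has recently been announced for Voronoi percolation and for bond percolation on the square lattice \cite{oai}. These models are positively associated, and their correlations decay with distance.

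Here we ask this question in the condensed phase, where both properties fail. Let $\Delta_n=\{k\in\mathbb Z_{\ge0}^3:k_0+k_1+k_2=n\}$ and
\begin{equation}\label{poly}
P_n(x)=\sum_{k\in\Delta_n}a_k\,x_0^{k_0}x_1^{k_1}x_2^{k_2},\qquad a_k=\epsilon_k\,\eta_k\,e^{-\phi_n(k)} .
\end{equation}
The $\epsilon_k$ are independent uniform signs, the $\eta_k$ are positive random variables, and $\phi_n$ is deterministic. We call the ensemble \emph{condensed} if there are numbers $\lambda_n\ge1$ with two properties. First,
\begin{equation}\label{rhombus}
\phi_n(k+u+v)-\phi_n(k+u)-\phi_n(k+v)+\phi_n(k)\ge\lambda_n
\end{equation}
whenever $u=e_a-e_b$, $v=e_a-e_c$, $\{a,b,c\}=\{0,1,2\}$, and the four points lie in $\Delta_n$. Second,
\begin{equation}\label{ratio}
\PP\big(\max_k\eta_k\le c_*e^{\lambda_n/2}\min_k\eta_k\big)\to1 ,
\end{equation}
where $c_*>0$ is an absolute constant fixed in the Appendix. Writing $|k|$ for the Euclidean norm, the following ensembles are condensed:
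\begin{enumerate}
\item[(i)] independent centred Gaussians with $\langle a_k^2\rangle=e^{-|k|^\alpha}$ and $2<\alpha<4+2\sqrt2$;
\item[(ii)] independent centred Gaussians with $\langle a_k^2\rangle=e^{-\mu|k|^2}$ and $\mu\ge7\log n$;
\item[(iii)] $a_k=\epsilon_ke^{-\mu|k|^2/2}$, with $\mu$ a sufficiently large constant.
\end{enumerate}

A \emph{quad} $Q\subset S^2$ is a closed Jordan domain with four boundary points $u_1,\dots,u_4$ in cyclic order. Quads of $\mathbb{RP}^2$ lift to quads with $Q\cap(-Q)=\emptyset$. If $\varphi$ maps $Q$ conformally onto an equilateral triangle and sends $u_1,u_2,u_3$ to its vertices, Cardy's formula is
\[
\mathcal C(Q)=\frac{|\varphi(u_4)-\varphi(u_3)|}{|\varphi(u_1)-\varphi(u_3)|}.
\]
In section 2 we define a deterministic homeomorphism $\Psi_n$ of $S^2$, which plays the role of the logarithmic variable of \cite{SM}. It preserves each octant and commutes with $x\mapsto-x$. Let $\Cr_n(Q)$ be the event that $P_n\circ\Psi_n^{-1}>0$ along some path in $Q$ from the arc $u_1u_2$ to the arc $u_3u_4$. Our results are the following.

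\begin{theorem}\label{cardy}
For a condensed ensemble and every quad $Q$ with $Q\cap(-Q)=\emptyset$,
\[
\lim_{n\to\infty}\PP(\Cr_n(Q))=\mathcal C(Q).
\]
\end{theorem}

\begin{theorem}\label{indep}
Consider a condensed ensemble and finitely many quads $Q_j$ whose union is disjoint from its antipodal image.
\begin{enumerate}
\item[(a)] Split the quads into groups so that quads in different groups are disjoint. Then the joint law of the indicators of the events $\Cr_n(Q_j)$ differs by $o(1)$ from the product of the laws of the groups.
\item[(b)] Suppose each quad lies in one of the four open quadrants of the hemisphere $x_0>0$. Then this joint law converges to the law of the crossing events for four independent copies of the scaling limit of critical percolation, one in each quadrant.
\end{enumerate}
\end{theorem}

The limit in (b) is the one described by $\mathrm{CLE}_6$ \cite{CN,GPS13,SSm}. Both theorems are proved through the corresponding statements for Viro's patchwork \cite{viro} on the standard triangulation of $\Delta_n$, with uniformly random signs.

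Inside one open quadrant the signs of the patchwork are independent, and Theorem \ref{cardy} is a direct combination of Viro's construction with Smirnov's theorem. The new content concerns more than one quadrant. The same $\epsilon_k$ are used four times, and sites next to an axis always have the opposite sign to their mirror images. Nevertheless the quadrants decouple, the axes do not affect the limit of the crossing probability of any quad, and this limit is invariant under all rotations.

The proof starts from a local move which can change connections in one quadrant but changes none in the other three. Section 2 describes this move and the reduction to a lattice model. Section 3 shows that these moves alone suffice to randomize a quadrant. Section 4 constructs open circuits across an axis. Section 5 decouples distant regions and gives Theorem \ref{indep}. Section 6 proves Theorem \ref{cardy} with the observable of Khristoforov and Smirnov \cite{KS}. Section 7 gives a heuristic picture and section 8 concludes. The Appendix contains the estimate on dominant monomials.

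\section{General framework}

\textbf{A change of variable.} For $x\in S^2$ put
\[
p_k(x)=\frac{e^{-\phi_n(k)}|x^k|}{\sum_le^{-\phi_n(l)}|x^l|},\qquad m(x)=\sum_kk\,p_k(x),\qquad M_n(x)=\big(\mathrm{sgn}(x_i)\,m_i(x)\big)_{i=0}^2 .
\]
The moment map $m$ is a homeomorphism from the closed positive octant onto the convex hull of $\Delta_n$ \cite[section 4.2]{fulton}, and $m_i=0$ exactly when $x_i=0$. Hence $M_n$ is a homeomorphism from $S^2$ onto $nO$, where $O=\{|y_0|+|y_1|+|y_2|=1\}$ is the octahedron. Let $\psi:O\to S^2$ map each face conformally onto the corresponding octant, fixing the vertices. By Schwarz reflection $\psi$ is conformal on all of $O$. We set $\Psi_n=\psi\circ(M_n/n)$, and from now on we regard quads as subsets of $O$.

We call the edges of $O$ \emph{ridges} and its vertices \emph{apices}. Distances are measured on the surface, in units for which the ridges of $O$ have length one.

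\medskip
\textbf{The lattice model.} The integer points of $nO$, called sites, triangulate it by unit equilateral triangles. For a site $v$ put $\bar v=(|v_0|,|v_1|,|v_2|)$ and
\[
\sigma(v)=\chi(v)\,\epsilon_{\bar v},\qquad\chi(v)=\prod_{i:\,v_i<0}(-1)^{v_i}.
\]
This is Viro's rule for signs. We call the colours $+1$ and $-1$ open and closed.

\begin{lemma}\label{dom}
On the event in (\ref{ratio}), if two adjacent sites have the same colour, then $P_n\circ M_n^{-1}$ has that sign on the whole segment joining them.
\end{lemma}

The proof is in the Appendix; it also shows that the sign at every site is its colour. In particular, a site whose six neighbours have the opposite colour is surrounded by a component of the curve. With probability tending to one there are therefore at least $cn^2$ components, which is the order of Harnack's bound.

Call a quad \emph{regular} if it is a polygon whose boundary avoids the apices and crosses the ridges at right angles, with no corner or marked point on a ridge. Let $Q_n$ be the union of the dual cells of the sites in $nQ$, corrected by boundedly many cells near the corners so as to be a Jordan domain. A colouring \emph{crosses} $Q$ if an open path in $Q_n$ joins the two distinguished arcs.

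Any quad $Q$ can be approximated by regular quads $Q^-$, slightly longer and thinner, and $Q^+$, slightly shorter and wider. To obtain them, deform $Q$ in a Schoenflies chart and approximate by polygons. By Rad\'o's theorem, $\mathcal C(Q^\pm)$ can be made as close to $\mathcal C(Q)$ as we wish. Lemma \ref{dom} and planar duality give, outside an event of vanishing probability,
\[
\{\sigma\text{ crosses }Q^-\}\subset\Cr_n(Q)\subset\{\sigma\text{ crosses }Q^+\}.
\]
It thus suffices to prove Theorem \ref{cardy} for $\sigma$ and regular quads. Once this is done the three events differ with arbitrarily small probability, so the same reduction applies to Theorem \ref{indep}.

\medskip
\textbf{Blocks and labellings.} The triangular lattice is tiled by hexagonal balls of radius $6$, each with $127$ sites. Keep the tiles contained in the interior of $\Delta_n$. A \emph{block} is a copy of such a tile in one of the eight faces. Its \emph{ring} consists of the six neighbours of its centre. A \emph{unit} is a block, or a single site which lies in no block. We write $B(x,r)$ for the union of the units whose centre is within distance $r$ of $x$, and $B_n(p,t)=B(np,nt)$ for $p\in O$. Other auxiliary regions are rounded to unions of units in the same way.

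Let $\epsilon^j_k$ be independent uniform signs, indexed by $k\in\Delta_n$ and by a label $j$. A \emph{labelling} $\ell$ gives a label to each unit, and defines the colouring
\[
\sigma^\ell(v)=\chi(v)\,\epsilon^{\ell(v)}_{\bar v}.
\]
A constant labelling gives the law of $\sigma$. For every labelling, the restriction of $\sigma^\ell$ to one face is critical Bernoulli percolation. All estimates below are uniform in $\ell$, and $c,C$ denote positive constants independent of $n$ and $\ell$.

\medskip
\textbf{The local move.} On a ring, the ratio of the factors $\chi$ of two distinct, non-antipodal faces is $(+,-,-,+,-,-)$, up to rotation and overall sign. Now
\begin{equation}\label{switch}
(+,-,+,-,+,-)\cdot(+,-,-,+,-,-)=(+,+,-,-,-,+).
\end{equation}
So if a ring alternates in one face, then in the three other pairs of faces it consists of one open arc and one closed arc. We call a block \emph{active} if its ring alternates, and \emph{passive} if its ring has three consecutive sites of each colour. The colour of a passive centre does not affect connections between other sites, because a monochromatic path through it can be rerouted along the ring.

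Hide $\epsilon^j_k$ whenever $k$ is the centre of a tile and $\chi\epsilon^j$ alternates on its ring in some face. The \emph{environment} $\mathcal G$ is the $\sigma$-field generated by the signs which are not hidden. We write $\Pq=\PP(\cdot\,|\,\mathcal G)$, with expectation $\Eq$. Under $\Pq$ the hidden signs are independent and uniform. By (\ref{switch}), each of them colours only passive centres and at most one antipodal pair of active centres.

We apply $\Pq$ only to connections, circuits and cluster counts in unions of units, within a region disjoint from its antipodal image. These do not depend on passive centres. We may therefore treat $\Pq$ as a \emph{product measure}, with independent fair colours at the active centres and all other colours frozen. In particular the Harris and BK inequalities hold for $\Pq$, and disjoint regions are independent.

\medskip
\textbf{Facts about Bernoulli percolation.} We use planar duality, the Russo--Seymour--Welsh (RSW) estimates, and the following results.
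\begin{enumerate}
\item[(F1)] Cardy's formula \cite{smirnov,KS}. In particular, a half-annulus with radii $r$ and $Kr$ has an open radial crossing with probability at least $cK^{-1/3}$, once $r$ is large.
\item[(F2)] The exponent for four alternating arms in the plane is $5/4$, and the exponent for three alternating arms in a half-plane is $2$ \cite{SW}. Hence both events, between radii $\delta n$ and $n$, have probability at most $C\delta^{6/5}$ for large $n$.
\item[(F3)] If a randomized algorithm determines a function $f$ of independent uniform signs and reads each sign with probability at most $\delta$, then $\sum_{|S|=k}\hat f(S)^2\le\delta k\|f\|^2$ for $k\ge1$ \cite[Theorem 1.8]{SSt}.
\end{enumerate}

\section{The case of a single quadrant}

We show that the environment carries almost no information about long connections in one face. Related statements are known when a deterministic set of bits is resampled \cite{GPS10}, and for Voronoi percolation \cite{AGMT}. Here the resampled set depends on the colours. We compare the resampling with ordinary noise by a local modification, in the spirit of Aizenman and Grimmett \cite{AG}.

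\begin{lemma}\label{surgery}
Let $B$ be a block with centre $o$, viewed in the infinite triangular lattice. Colour the sites outside $B$, finitely many being open. Let $y,y'$ be open neighbours of $B$ which are not joined by an open path outside $B$. Then $B\setminus\{o\}$ has a colouring with alternating ring for which $y$ and $y'$ are joined by an open path if and only if $o$ is open.
\end{lemma}

\begin{proof}
Let $S_r$ be the cycle of sites at graph distance $r$ from $o$. By duality, a closed path outside $B$ joins two sites $t,t'\in S_7$ such that $y,t,y',t'$ are in cyclic order.

For $r\ge3$, any $m\le4$ sites of $S_{r+1}$ have at least $m$ neighbours in $S_r$. Indeed, a set with fewer neighbours than elements must contain a whole side of $S_{r+1}$, which has $r+2$ sites. Hall's theorem therefore gives four disjoint paths which run inwards from $y,t,y',t'$ through $S_6,\dots,S_3$. There are also four disjoint straight rays from four consecutive sites $v_1,\dots,v_4$ of $S_1$ out to $S_6$.

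Deleting any three sites leaves intact one inward path, one ray, and one of the cycles $S_3,\dots,S_6$. By Menger's theorem, four disjoint paths join $\{y,t,y',t'\}$ to $\{v_1,\dots,v_4\}$ through $S_2\cup\dots\cup S_6$. They preserve the cyclic order. Give each path the colour of its starting point, so that $v_1,\dots,v_4$ alternate. Complete the ring alternately and colour the remaining sites other than $o$ arbitrarily. If $o$ is open, it joins $y$ to $y'$. If $o$ is closed, it completes a closed circuit which separates them.
\end{proof}

\begin{prop}\label{conc}
Let $D$ be a union of blocks in one face. Let $U,V$ be finite connected sets in the triangular lattice containing this face, disjoint from $D$ and at distance at least $\rho$ from each other. Let $H$ be the event that an open path in $D$ joins a neighbour of $U$ to a neighbour of $V$. Then, with absolute constants,
\[
\mathrm{Var}\,\Pq(H)\le C\rho^{-c}.
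\]
\end{prop}

\begin{proof}
Assume $\rho$ is large. Declare $U\cup V$ open and all other sites outside $D$ closed, and let $f=1_H\in L^2(\{\pm1\}^D)$. For a block $B\subset D$, let $E_B$ average over all colours in $B$. Let $\Pi_B$ average over the colour of the centre if the ring alternates, and do nothing otherwise. These are orthogonal projections, and $\Pq(H)=\prod_B\Pi_Bf$.

Fix $B$, and let $J$ be any conditional expectation acting on the colours outside $B$. We claim that
\begin{equation}\label{poincare}
\theta\,\|(I-E_B)Jf\|^2\le\|(I-\Pi_B)Jf\|^2,\qquad\theta=2^{-254}.
\end{equation}
Let $g$ be the value of $f$ with $B$ entirely open minus its value with $B$ entirely closed. For a colouring $\zeta$ of $B\setminus\{o\}$ with alternating ring, let $g_\zeta$ be the increase of $f$ when $o$ is opened. These are nonnegative functions of the colours outside $B$.

If $g=1$, then $U$ and $V$ are joined outside $B$ to two neighbours of $B$, but not to each other. Lemma \ref{surgery} thus gives $g\le\sum_\zeta g_\zeta$. Since $f$ is increasing and $J$ preserves positivity,
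\[
\|(I-E_B)Jf\|^2\le\|Jg\|^2\le2^{126}\sum_\zeta\|Jg_\zeta\|^2=2^{254}\|(I-\Pi_B)Jf\|^2 .
\]
This proves (\ref{poincare}).

With $T_B=(1-\theta)I+\theta E_B$, inequality (\ref{poincare}) reads $(f,J\Pi_Bf)\le(f,JT_Bf)$. A product over the other blocks of operators $\Pi_{B'}$ or $T_{B'}$ is a convex combination of such operators $J$. We can therefore replace the $\Pi_B$ by the $T_B$ one at a time, which gives
\[
\EE\,\Pq(H)^2\le\Big(f,\prod_BT_Bf\Big)\le\sum_S(1-\theta)^{|S|/127}\hat f(S)^2 .
\]
By (F3), the terms with $S\ne\emptyset$ add up to at most $C\delta$, for any algorithm which reads each site with probability at most $\delta$.

Choose an integer $t$ uniformly in $[\rho/3,2\rho/3]$. Read the sites of $D$ at graph distance $t$ from $U$, and explore their open clusters in $D$. This determines $f$. A site is read only if its graph distance to $U$ is within $\sqrt\rho$ of $t$, or if one of its neighbours has an open arm to graph distance $\sqrt\rho-1$. RSW gives $\delta\le C\rho^{-c}$.
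\end{proof}

\section{The case of two adjacent quadrants}

\begin{prop}\label{rsw}
There is $c_0>0$ with the following property. Fix $t>0$ and $p\in O$ at distance at least $100t$ from the apices. With probability tending to one, uniformly in $\ell$, the $\Pq$-probability of an open circuit in $B_n(p,20t)\setminus B_n(p,t)$ around the inner disc is at least $c_0$. The same holds for closed circuits.
\end{prop}

\begin{proof}
By colour symmetry it suffices to treat open circuits. If $p$ is at distance at least $3t$ from the ridges, we build a circuit between radii $tn$ and $2tn$ from a bounded number of rectangle crossings, using RSW, Proposition \ref{conc} and the Harris inequality for $\Pq$.

Otherwise the annulus contains one with radii $L=5tn$ and $2L$ which is centred on a ridge. Unfold the two adjacent faces so that the ridge is the real axis and the centre is $0$.

\emph{Step 1: good points.} For $x$ on the axis, let $B^\pm(x,r)$ be the union of the blocks of $B(x,r)$ above or below the axis. Let $\Rad_x^\pm(r,r')$ be the event that $B^\pm(x,r')\setminus B^\pm(x,r)$ has an open radial crossing. Let $\Arc_x^\pm(r)$ be the event that $B^\pm(x,2r)\setminus B^\pm(x,r)$ contains an open path separating its inner boundary from its outer boundary. The radii in these events will be powers of two. By (F1), we can fix a power of two $K\ge2$ such that, for all large $r$,
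\begin{equation}\label{K}
\tfrac14\,\PP(\Rad^\pm_x(r,2Kr))\,\PP(\Arc^\pm_x(Kr))\ge K^{-2/5}.
\end{equation}

Let $r_0$ be a large constant, and let $R$ be the power of two in $(L/8,L/4]$. We define a \emph{seed} at $x$ to be the following colouring of $B(x,r_0)$. The sites on the axis are open. So are the units above the axis whose centre is to the left of $x$, and the units below the axis whose centre is not. The other colours are determined by the rule that mirror sites in the $h$-th rows differ by the factor $(-1)^h$.

This rule is the one obeyed by $\sigma$. Hence, for every labelling, a seed occurs with probability at least $2^{-|B(x,r_0)|}$. Its rings have $0$ or $4$ colour changes, so it involves no hidden sign and its occurrence is $\mathcal G$-measurable. A seed contains an open quarter-disc of blocks on each side of the axis, and the two are joined through the axis. Let $\mathrm{In}^\pm_x$ be the event that an open path in $B^\pm(x,2r_0)\setminus B^\pm(x,r_0)$ joins a neighbour of this quarter-disc to the outer boundary.

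Call $x$ \emph{good} if it has a seed and if $\Pq(H)\ge\PP(H)/2$ for each of the events
\[
H=\mathrm{In}^\pm_x,\quad\Arc^\pm_x(r),\quad\Rad^\pm_x(r,r'),\qquad r_0\le r<r'\le\min(2Kr,R).
\]
These events have probability bounded below, and they are of the form treated in Proposition \ref{conc}. By Chebyshev's inequality, the probability that some condition with inner radius at least $r_1$ fails is at most $C_Kr_1^{-c}$. Fix $r_0$ so large that $C_Kr_0^{-c}\le1/2$. The conditions are independent of the seed, because $B(x,r_0)$ is mirror symmetric. So each $x$ is good with probability at least a constant $q>0$.

Let $a=\pm3L/2$, and let $X$ be the set of sites of the axis within $R/100$ of $a$. For fixed $r_1$, the seed and the conditions with inner radius less than $r_1$ have a finite range of dependence in $x$. With probability tending to one, they hold for at least $q|X|/2$ points of $X$. By Markov's inequality, the remaining conditions fail for more than $q|X|/4$ points with probability at most $Cr_1^{-c}$. Letting $r_1\to\infty$, we find that $X$ contains at least $cR$ good points with probability tending to one.

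\emph{Step 2: a connection through the axis.} Fix such an environment and put
\[
\pi_x(r,r')=\Pq(\Rad_x^+(r,r'))\,\Pq(\Rad_x^-(r,r')).
\]
Two radial crossings which both traverse a dyadic half-annulus are joined by any open arc in it. For good $x$ and $r_0\le r<r'<r''\le R$, the Harris inequality and (\ref{K}) therefore give
\begin{equation}\label{qm}
\pi_x(r,r'')\ge c\,\pi_x(r,r')\,\pi_x(r',r''),
\end{equation}
and, for $r_0\le r<r'\le R$,
\begin{equation}\label{power}
\pi_x(r,r')\ge c\,(r/r')^{4/5}.
\end{equation}
For (\ref{qm}), the gluing uses $\Arc(r'/2)$, $\Arc(r')$ and $\Rad(r'/2,2r')$.

Let $E_x$ be the intersection, over both sides, of $\mathrm{In}^\pm_x$, $\Arc^\pm_x(r_0)$ and $\Rad^\pm_x(r_0,R)$. For good $x$ we have $\Pq(E_x)\ge c\,\pi_x(r_0,R)$, and on $E_x$ the seed joins an upper arm to a lower arm.

Let $x,y\in X$ be good with $|x-y|\ge8r_0$, and let $d$ be the power of two with $4d\le|x-y|<8d$. Independence gives
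\[
\Pq(E_x\cap E_y)\le\pi_x(r_0,d)\,\pi_y(r_0,d)\,\pi_x(16d,R).
\]
By (\ref{qm}) and (\ref{power}),
\[
\Pq(E_x\cap E_y)\le C\Big(\frac R{1+|x-y|}\Big)^{4/5}\Pq(E_x)\,\Pq(E_y).
\]
This also holds for closer pairs, since $\Pq(E_y)\ge cR^{-4/5}$. The sum of $1_{E_x}/\Pq(E_x)$ over good $x\in X$ thus has mean at least $cR$ and second moment at most $CR^2$. Hence some $E_x$ with $x$ good occurs with $\Pq$-probability at least $c$.

\emph{Step 3: the circuit.} Require such a connection at both points $a=\pm3L/2$, together with the four events $\Arc^\pm_a(R/8)$. On each side of the axis, require also an open path through the blocks of the annulus which joins the two half-discs of radius $R/8$ about these points. By Step 2, RSW and Proposition \ref{conc}, each of these increasing events has $\Pq$-probability at least $c$, with probability tending to one. Together they give an open circuit around $0$. The Harris inequality completes the proof.
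\end{proof}

\section{The case of distant regions}

We first bound a sum of squared four-arm probabilities. The argument is that of Garban \cite[Appendix B]{SSm} and of van den Berg and Nolin \cite{BN}, carried out in a frozen environment.

\begin{lemma}\label{bessel}
Fix $R>0$, $0<r<10^{-4}R$, and $p\in O$ at distance at least $200R$ from the apices. Fix points $p_j$ within $R/100$ of $p$, at mutual distances at least $50r$. Let $A_j$ be the event that $B_n(p,R)$ contains two distinct clusters of the same colour, each joining $B_n(p_j,r)$ to the outer boundary. Then
\[
\limsup_{n\to\infty}\ \sum_j\EE\,\Pq(A_j)^2\le C(r/R)^c .
\]
\end{lemma}

\begin{proof}
By symmetry we may restrict $A_j$ to open clusters. Only a fixed finite number of annuli will be used, so we may assume that the conclusion of Proposition \ref{rsw} holds in all of them.

Let $Z$ count the open clusters of $B_n(p,R)$ which join $B_n(p,R/20)$ to the outer boundary. The BK inequality gives $\Pq(Z\ge k)\le(1-c_0)^k$, so $\Eq Z^2\le C$. Opening sites in $D_j=B_n(p_j,20r)$ can merge these clusters but cannot create new ones.

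Let $G_j$ be the event of an open circuit in $D_j$ around $B_n(p_j,r)$. By the Harris inequality, $\Pq(\cdot|G_j)$ dominates $\Pq$. Couple the two monotonically, with equality outside $D_j$. If $A_j$ holds in the smaller colouring, the circuit merges two of the clusters. Hence
\[
\Pq(A_j)\le\Eq Z-\Eq(Z|G_j)=\Eq(ZX_j),\qquad X_j=1-\frac{1_{G_j}}{\Pq(G_j)} .
\]
Here $\Eq X_j=0$ and $\Eq X_j^2\le1/c_0$.

Determine $Z$ by exploring the open clusters from the outer boundary, reading all of $D_j$ as soon as one of its sites is needed. Let $Y_j$ indicate that $D_j$ is read. It is independent of the colours in $D_j$, and closed circuits around $p_j$ give $\Eq Y_j\le C(r/R)^c$. When $Y_j=0$ the value of $Z$ does not depend on $D_j$, so $\Eq(ZX_j)=\Eq(ZX_jY_j)$. The variables $X_jY_j$ are orthogonal, because the disc which is read later has conditional mean zero. Bessel's inequality gives
\[
\sum_j\Pq(A_j)^2\le\Eq Z^2\cdot\max_j\Eq(X_j^2Y_j)\le C(r/R)^c .\qedhere
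\]
\end{proof}

For $w>0$, let $\ell_w$ give the unit with centre $v$ the label $(\mathrm{sgn}(v_i)1_{|v_i|>wn})_{i=0}^2$. Write $\iota_i$ for the reflection $v_i\mapsto-v_i$. The colouring $\sigma^{\ell_w}$ has the following property.
\begin{enumerate}
\item[(L)] Two sites use the same variable $\epsilon^j_k$ only if they are related by reflections $\iota_i$ in coordinates with $|v_i|\le wn+6$.
\end{enumerate}

\begin{prop}\label{decouple}
Take finitely many regular quads whose union $\Omega$ is disjoint from $-\Omega$. Let $f$ be a function of their crossing indicators with values in $[0,1]$. For every sufficiently small $w>0$,
\[
\EE f(\sigma)-\EE f(\sigma^{\ell_w})\to0 .
\]
\end{prop}

\begin{proof}
\emph{Step 1: the boundaries.} In either labelling, give a new label of its own to each unit within distance $\delta n$ of the boundary of one of the quads. We call these units the \emph{layer}. We claim that the change in $\EE f$ vanishes as $n\to\infty$ and then $\delta\to0$.

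Let $\Sigma$ be the finite set formed by the corners, the marked points, the crossings of the boundaries with ridges, and the endpoints of the intersections of two boundaries. Relabel the layer one piece at a time. Every intermediate colouring is of the form $\sigma^\ell$.

First take, as one piece, the part of the layer within $\kappa n$ of a point of $n\Sigma$. It can affect a crossing only if an open arm runs from it to a macroscopic distance which depends only on the quads. By Proposition \ref{rsw}, the limiting probability of this tends to zero with $\kappa$.

Cut the rest of the layer into $O(1/\delta)$ pieces of diameter $O(\delta n)$. For a given quad, each piece is either next to a straight side or at distance at least $c_\kappa n$ from the boundary. If it affects the crossing, there are three alternating arms in a half-plane, or four in the plane, up to distance $c_\kappa n$. We can choose $c_\kappa$ so that these arms lie within one face. By (F2) the total error is at most $C_\kappa\delta^{1/5}$. Letting $\delta\to0$ and then $\kappa\to0$ proves the claim.

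\emph{Step 2: cells and islands.} Fix $\delta$ and the labels of the layer. We change the remaining labels in $n\Omega$ from the constant labelling to $\ell_w$.

A unit of $\Delta_n$ whose centre has two coordinates at most $wn$ has all its copies near two antipodal apices. For small $w$, only one of these two neighbourhoods meets $n\Omega$. There both labellings give equal labels to the copies, so the change does not affect the law.

Choose scales $r_2\ll R_2\ll r_1\ll R_1\ll\min(w,\delta)$, independent of $n$. Divide the other units of $\Delta_n$ into \emph{cells} of two kinds. Units whose centre has a coordinate at most $r_1n$ are grouped, using a grid of mesh $r_1n$, into cells of the first kind. The others are grouped, using a grid of mesh $r_2n$, into cells of the second kind.

An \emph{island} of a cell of the first kind is the union of two copies which face each other across a ridge. An island of a cell of the second kind is a single copy. In both cases we keep only the part in $n\Omega$ outside the layer. An island of kind $i$ has diameter $O(r_in)$. Its distances to the other islands of its cell, to the apices and to the boundaries of the quads are much larger than $R_in$.

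We also discard from each island, and add to the layer, its part within $\delta n/2$ of the original layer, but we do so \emph{without separating mirror images}. More precisely, in both colourings we give these units the labels of $\ell_w$, drawn from a fresh set of labels. The argument of Step 1 applies without change to this relabelling. After it, no island is within $\delta n/2-O(1)$ of a unit with a label of its own. To handle the rim of the enlarged layer, note that the quads cross the ridges at right angles. For small $\delta$ both parts of the layer are therefore mirror symmetric near the ridges, so two mirror units near an island always have equal labels.

\emph{Step 3: replacement.} Relabel the cells one at a time. Before and after a step, the colours on the islands of the current cell are independent of all other colours in $n\Omega$. The law on each single island does not change. Condition on the other colours. If $f$ then depends on at most one island, its conditional mean does not change.

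Cover the islands of kind $i$ by $O(R_i^{-2})$ discs $B_n(p,R_i/200)$, and assign each island $I$ to a disc which it meets. If $f$ depends on $I$, then $I$ is pivotal for one of the quads, for some colouring of the other islands. This gives four alternating arms from a disc of radius $Cr_in$ containing $I$ to the boundary of $B_n(p,2R_i)$, and these arms avoid the other islands. By planarity, the two open arms and the two closed arms cannot both be joined inside $B_n(p,R_i)$. So the event of Lemma \ref{bessel} occurs, with $R=R_i$ and $r=Cr_i$. We call it $A_I$.

Different islands of a cell have disjoint discs $B_n(p,R_i)$, all contained in $n\Omega$. Their events are independent under $\Pq$. The error in one step is therefore at most
\[
\sum_{I\ne I'}\EE\big[\Pq(A_I)\,\Pq(A_{I'})\big]\le8\sum_I\EE\,\Pq(A_I)^2 .
\]
A disc of the second kind lies in one face. In a disc of the first kind, mirror units have equal labels at every step. In both cases the colours in the disc have the law of $\sigma$, so $\EE\,\Pq(A_I)^2$ does not depend on the step.

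Split the islands assigned to each disc into boundedly many well separated families, and apply Lemma \ref{bessel}. The total error has upper limit at most
\[
CR_1^{-2}(r_1/R_1)^c+CR_2^{-2}(r_2/R_2)^c .
\]
Choosing $R_1,r_1,R_2,r_2$ in this order makes it arbitrarily small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{indep} for $\sigma$ and regular quads]
By (L), for small $w$ the groups in (a) are exactly independent under $\sigma^{\ell_w}$. In case (b) all sites of the quads have independent colours, and the crossing events of Bernoulli percolation converge jointly (\cite{CN,SSm} and \cite[section 2.3]{GPS13}). Proposition \ref{decouple} transfers both statements to $\sigma$.
\end{proof}

\section{The case of the whole projective plane}

We now prove Theorem \ref{cardy} for a regular quad $Q$. By Proposition \ref{decouple}, we may work with $\sigma^{\ell_w}$, where $w=w_n\to0$ sufficiently slowly and $wn\to\infty$. Near the ridges this colouring is still far from independent. We use the observable of \cite{KS}, whose discrete holomorphicity holds configuration by configuration. It suffices that certain reversals of colour preserve the law.

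\medskip
\textbf{The observable.} Consider the trivalent dual graph on $Q_n$, with each edge cut at its midpoint. We also write $u_1,\dots,u_4$ for boundary midpoints which approximate the marked points, and we orient $O$ so that they are in counterclockwise order. The $i$-th \emph{band} is $\{|y_i|\le2wn\}$. A set of half-edges is \emph{symmetric} if, for each $i$, its part in the $i$-th band is invariant under $\iota_i$. Since $Q$ is regular, every arc of $\partial Q_n$ with endpoints outside the bands is symmetric for large $n$.

Let $z\ne u_1,u_2,u_3$ be a midpoint outside the bands. Choose a symmetric set $\gamma$ of half-edges of $Q_n$ whose points of odd degree are $u_1,u_2,u_3,z$. For example, take the sum modulo two of the boundary arc $u_1u_2$ and a path from $u_3$ to $z$ which traverses the bands symmetrically. Let $\mathcal O$ be the union of the open cells of $Q_n$ and put
\[
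\xi_z=\partial\mathcal O\oplus\gamma ,
\]
where $\oplus$ is symmetric difference. This set consists of disjoint loops and two paths, which pair the four points. Let $H_j(z)$ be the probability that $z$ is paired with $u_j$, and put
\[
F_n(z)=\sum_{j=1}^3\tau^jH_j(z),\qquad\tau=e^{2\pi i/3}.
\]

The law of $\xi_z$ does not depend on $\gamma$. Indeed, two choices differ by $\partial S$ for a set $S$ of cells of $Q_n$, and $\partial S$ is symmetric. If $|v_i|\le wn+6$, join $v$ to $\{y_i=0\}$ by a lattice path in the band. This path and its mirror image cross $\partial S$ equally often, so $v\in S$ if and only if $\iota_iv\in S$. By (L), reversing the colours in $S$ amounts to reversing some of the variables $\epsilon^j_k$. This preserves the law.

For $z=u_4$, take $\gamma$ to be the union of the arcs $u_1u_2$ and $u_3u_4$. Then $\xi_z$ consists of the interfaces with an open exterior along these two arcs and a closed exterior along the other two. Therefore
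\begin{equation}\label{ident}
H_1(u_4)=\PP(\sigma^{\ell_w}\text{ crosses }Q).
\end{equation}
By planarity, $H_j=0$ on the boundary arc opposite to $u_j$. So $F_n$ maps this arc into the segment $[\tau^{j+1},\tau^{j+2}]$.

\medskip
\textbf{Holomorphicity.} Let $z_1,z_2,z_3$ be the midpoints around a dual vertex, in counterclockwise order and outside the bands. Then
\begin{equation}\label{holo}
\sum_{k=1}^3\tau^kF_n(z_k)=0 .
\end{equation}
This is the argument of \cite[Lemma 4]{KS}. Choose the three sets $\gamma$ to differ only in the half-edges at the vertex. If three disjoint strands run from $z_1,z_2,z_3$ to the three marked points, then $z_k$ is paired with $u_{k+a}$ for some $a$, and the contribution is $\sum_k\tau^{2k+a}=0$. In every other case all three $z_k$ are paired with the same marked point, and the contribution is again zero. Summing (\ref{holo}) over triangles shows that the discrete integral of $F_n$ vanishes around any region of $Q_n$ which avoids the bands and the marked points.

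\begin{lemma}\label{cont}
If $p\in Q$ is not an apex, then
\[
\lim_{s\to0}\ \limsup_{n\to\infty}\ \sup_{z,z'}|F_n(z)-F_n(z')|=0,
\]
where $z,z'$ range over the midpoints outside the bands within distance $sn$ of $np$. If $p=u_j$ with $j\le3$, the same holds with $\tau^j$ in place of $F_n(z')$.
\end{lemma}

\begin{proof}
We can take $\xi_z$ and $\xi_{z'}$ equal outside $B_n(p,Cs)$. Suppose that a curve separates this disc from $u_1,u_2,u_3$ and meets $\xi_z$ in just one point. The paths from $z$ and from $z'$ both leave through this point, so they end at the same marked point. We show that such a curve exists with probability close to one.

Fix a small $t$ and consider the disjoint annuli
\[
N_i=B_n(p,20^{1-2i}t)\setminus B_n(p,20^{-2i}t),\qquad1\le i\le m,
\]
with $s$ much smaller than their radii.

\emph{Interior points.} Choose a wedge $W$ with vertex $p$ and angle $\pi/6$ which, near $p$, meets the ridges at most in $p$. Let $\gamma$ traverse the annuli along the left side of $W$. For large $n$, the regions $W_i=nW\cap N_i$ avoid the bands. Their colours are thus independent of one another and of all other colours.

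If $W_i$ has an open radial crossing, let $\beta_i$ be the rightmost one, and reverse the colours of the sites of $W_i$ strictly to its left. This does not change $\beta_i$. Doing so for every $i$ is therefore a measure-preserving involution. In terms of the new colouring we have $\xi_z=\partial\mathcal O'\oplus\gamma'$. If $\beta_i$ exists, then inside $N_i$ the set $\gamma'$ consists of the edges which separate $\beta_i$ from the sites on its left.

Suppose that the new colouring has both $\beta_i$ and an open circuit in $N_i$. Some arc of the circuit leaves $\beta_i$ on the right, goes around the annulus, and first returns to $\beta_i$ from the left. Closing this arc along $\beta_i$ gives an open circuit which crosses $\gamma'$ once. It does not cross $\partial\mathcal O'$, so it is the required curve.

The new colouring has the law of $\sigma^{\ell_w}$. Propositions \ref{conc} and \ref{rsw}, with the Harris inequality and independence under $\Pq$, show that all $m$ annuli fail with probability at most $(1-c)^m+o(1)$. Let $m\to\infty$.

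\emph{Boundary points.} Choose $\gamma$ to lie on $\partial Q_n$ outside $B_n(p,Cs)$. A monochromatic circuit in some $N_i$ gives a cross-cut of $Q_n$ around $p$. This cross-cut can meet $\xi_z$ only at its two ends. If $p\ne u_1,u_2,u_3$, parity shows that it meets $\xi_z$ exactly once.

If $p=u_j$, then inside the annuli $\gamma$ contains both boundary arcs issuing from $p$, or neither. For the appropriate colour the cross-cut does not meet $\xi_z$, so $z$ is paired with $u_j$. In both cases Proposition \ref{rsw} supplies the circuit with probability at least $1-(1-c_0)^m-o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cardy}]
After rescaling by $1/n$, the midpoints outside the bands become dense in $Q$. By Lemma \ref{cont}, every subsequence of $F_n$ has a further subsequence which converges to a continuous function $F$, locally uniformly on $Q$ minus the apices.

By (\ref{holo}) and Morera's theorem, $F$ is holomorphic inside each face. It is continuous across the ridges, which are straight segments after unfolding, so it is holomorphic across them. It is bounded, so the apices are removable singularities.

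The function $F$ takes its values in the closed triangle with vertices $\tau,\tau^2,\tau^3$. It sends $u_j$ to $\tau^j$ and each of the three boundary arcs into the corresponding side. By the argument principle, $F$ is the conformal map of $Q$ onto this triangle. Finally $F_n(u_4)=\tau^3+(\tau-\tau^3)H_1(u_4)$, so (\ref{ident}) converges to $\mathcal C(Q)$. The reduction in section 2 completes the proofs of Theorems \ref{cardy} and \ref{indep}.
\end{proof}

\section{A qualitative argument for the decoupling}

This section is heuristic and is not used in the proofs. In one variable, two consecutive coefficients give a sign change on exactly one of the two half-lines. Removing a positive root therefore creates a negative one. In two variables, each lattice edge carries a sign change in exactly two of the four quadrants, so a ring carries twelve sign changes in total. They can be shared as $6+2+2+2$, which is identity (\ref{switch}). One quadrant then has a saddle where the other three have a simple arc, and its connections can be changed at no cost to theirs.

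Two exponents suggest why this local freedom is enough. A coefficient is pivotal for a long crossing in one quadrant with probability about $n^{-5/4}$. If the quadrants are nearly independent, about $n^2n^{-5/2}$ coefficients are pivotal in two of them, which is too few to restore a correlation. On the other hand, a site on an axis has a long arm on a given side with probability about $n^{-1/3}$. About $n\cdot n^{-2/3}$ sites then have arms on both sides, which is enough for clusters to pass through the axis.

\section{Conclusion}

For plane curves satisfying (\ref{rhombus}) and (\ref{ratio}), condensation ties the four quadrants together as rigidly as it ties the two half-lines in \cite{SM}. We have shown that their crossing events are nevertheless asymptotically independent, and that Cardy's formula holds for every quad of the projective plane.

Two questions are left open here. We have not identified the joint law of several overlapping quads which meet an axis, nor proved convergence of the nodal lines as curves across the axes. Also, condition (\ref{ratio}) excludes Gaussian coefficients with $\alpha\le2$ or with fixed $\mu$, so our theorems do not cover the critical and intermediate Gaussian phases.

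\appendix
\section{A useful estimate for the dominant monomials}

We prove Lemma \ref{dom}, writing $\phi=\phi_n$ and $\lambda=\lambda_n$. The vectors in (\ref{rhombus}) satisfy $u\cdot v=1$. Hence the piecewise linear interpolation of $\phi(k)-\lambda|k|^2/2$ on the standard triangulation is convex across each interior edge, and is therefore convex.

For $l,l'\in\Delta_n$ we can write $l+l'=a+b$ with $a,b\in\Delta_n$ equal or adjacent. Convexity and $|a-b|^2\le2$ give
\[
p_l\,p_{l'}\le e^{-\lambda(|l-l'|^2-2)/4}\,p_a\,p_b .
\]
Let $X,X'$ be independent with law $(p_k(x))$. For a fixed difference $l-l'$, the sum of $p_ap_b$ over $l$ is at most one. Moreover $|l_i-l_i'|\ge2$ implies $|l-l'|^2\ge6$. Since $\lambda\ge1$, it follows that
\[
\EE\big[|X-X'|^2;\ |X_i-X_i'|\ge2\big]\le Ce^{-\lambda}.
\]
If $t\ge m_i=\EE X_i$ is an integer, then $\EE(X_i-t)^+\le\EE(X_i-t)^-$. Hence
\[
\PP(X_i>t)^2\le\EE\big[(X_i-t)^+(X_i'-t)^-\big]\le Ce^{-\lambda}.
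\]
The same bound holds for $\PP(X_i<t)^2$ when $t\le m_i$. Thus, with probability at least $1-C_0e^{-\lambda/2}$, we have $\lfloor m_i\rfloor\le X_i\le\lceil m_i\rceil$ for all $i$. If $m(x)$ lies on a lattice edge $[k,k']$, this means
\[
p_k+p_{k'}\ge1-C_0e^{-\lambda/2},
\]
and if $m(x)=k$ the same bound holds for $p_k$ alone.

Take $c_*=1/(3C_0)$. On the event in (\ref{ratio}) we have $C_0e^{-\lambda/2}\le1/3$. In the sum $\sum_l\eta_lp_l$, the terms $k,k'$ then contribute at least $\frac23\min\eta$, and all the others at most $\frac13\min\eta$. So the sign of $P_n(x)$ is the common sign of the dominant monomials, which is the colour of the two sites. This proves the lemma.

It remains to check the examples. For $\phi=\mu|k|^2/2$, condition (\ref{rhombus}) holds with $\lambda=\mu$, which gives (iii). For Gaussian coefficients $\max\eta/\min\eta\le n^3$ with probability tending to one, which gives (ii). For $\phi=|k|^\alpha/2$,
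\[
\partial_u\partial_v\phi=\frac\alpha2|k|^{\alpha-2}\Big(1+(\alpha-2)\frac{(k_a-k_b)(k_a-k_c)}{|k|^2}\Big).
\]
The product is negative only when $k_a$ is the middle coordinate, say $k_b\le k_a\le k_c$. In that case
\[
(k_a-k_b)(k_c-k_a)\le k_a(k_c-k_a)\le\frac{\sqrt2-1}2\,|k|^2 .
\]
So for $2<\alpha<4+2\sqrt2$, condition (\ref{rhombus}) holds with $\lambda=c_\alpha n^{\alpha-2}$, which gives (i).

\end{document}
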